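\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dm}{d_{\max}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\newcommand{\cov}{\textnormal{cov}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On the Sample Complexity of Estimating Edge-Reinforced Random Walks: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initial weights of an edge-reinforced random walk (ERRW) can be learned from independent trajectories by a moment estimator of Ding and Anantharam~\cite{da}. Their sample complexity theorem is proved through the ``magic formula'', the hyperbolic Gaussian and Gamma fields behind it, and cover time estimates for electrical networks. We prove the same theorem, for the same estimator, without any of these tools. The idea is to record where the walk goes on its successive exits from each vertex. These exits are independent given the random environment, and their probabilities can also be read off from the reinforcement rule. Comparing the two descriptions gives both the moment formulas and the required trajectory length. The resulting conditions on the sample sizes are weaker than the original ones.
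\end{abstract}

\section{Introduction}

A Markov chain reveals its transition matrix along one long trajectory. A walk that prefers the edges it has already used behaves differently, since its early choices are never forgotten. Ding and Anantharam~\cite{da} showed that one trajectory of an edge-reinforced random walk (ERRW) cannot determine its initial weights. Their main theorem says how many trajectories, and of what length, are enough. Most of its proof is a study of the explicit law of a random environment, which suggests the following question.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\emph{Can the sample complexity bound be derived from the reinforcement rule, without knowing the law of the environment?}}}
\end{center}

We show that it can. Let $G=(V,E)$ be a connected simple graph with $n$ vertices, maximum degree $\dm$ and diameter $D$. The ERRW $(X_t)_{t\ge0}$ starts at $v_0$, with positive edge weights $A=(a_e)_{e\in E}$. At each step it picks an incident edge with probability proportional to its current weight, crosses it, and adds $1$ to that weight. As in~\cite{da}, we assume throughout that $0<\ua\le a_e\le\oa$ for all $e$ and that $\deg(v_0)\ge2$.\footnote{If $v_0$ is a leaf, the first step is forced and is discarded in~\cite{da}. Our estimates of the moments hold for every $v_0$ as soon as $n\ge3$.} We write
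\[
o_v:=\sum_{e\ni v}a_e+\ind(v\ne v_0),\qquad b:=\oa\,\dm+1,
\]
so that $o_v\le b$ for every $v\in V$.

\subsection{Two descriptions of the exits of an ERRW}

We quote one result about ERRW, a consequence of de Finetti's theorem for Markov chains~\cite{df}; see \cite[Theorem 3.1]{rolles} or \cite[Theorem 2.9]{dr}. \emph{The walk can be coupled with a random transition matrix $P$, with $P_{ij}>0$ exactly when $\{i,j\}\in E$, so that given $P$ it is the Markov chain with matrix $P$ started at $v_0$.} The matrix $P$ is called the environment. It is needed to state the theorem of~\cite{da}, and we use only its existence.

In particular, every vertex is almost surely visited infinitely often. Let $\xi_v(l)$ be the vertex to which the walk moves on its $l$-th exit from $v$. The proof rests on two facts.

\begin{enumerate}
\item[(I)] \emph{Given $P$, the variables $\xi_v(l)$, $v\in V$, $l\ge1$, are independent, and $\xi_v(l)$ has law $P_{v\,\cdot}$.} Indeed, one can run the chain by sampling such an array first and reading the next entry of row $v$ at each visit to $v$. Every entry is eventually read.

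\item[(R)] \emph{If the walk is at $v$ and has left $v$ exactly $l$ times, then, given its past alone, it takes an incident edge of current weight $w$ with probability $w/(o_v+2l)$.} Indeed, the total weight at $v$ has been raised by $l$ exits and $l+\ind(v\ne v_0)$ entrances.
\end{enumerate}

\subsection{The estimation problem and earlier work}

We know $G$ and $v_0$, and we observe $K$ independent trajectories of $T$ steps each. The aim is an estimate $\hat A$ for which
\[
d(A,\hat A):=\max_{e\in E}\max\{a_e/\hat a_e,\ \hat a_e/a_e\}-1
\]
is small with high probability. The main theorem of~\cite{da}, titled ``Non-asymptotic bounds'' there, is restated as Corollary~\ref{cor:da} below. We deduce it from the stronger Theorem~\ref{thm:main}.

The proof in~\cite{da} computes moments of $P$ from the magic formula for its law. It then controls the size of the environment through the fields of Sabot, Tarr\`es and Zeng~\cite{st,stz}, and converts this into a trajectory length using effective resistances, Matthews' bound and a theorem on multiple cover times. The sequel~\cite{da2} applies the same description of the environment to entropy and divergence. We know of no other proof of the theorem. Here Lemmas~\ref{lem:moment}, \ref{lem:path} and~\ref{lem:visits} replace all of that machinery. The estimator is the one in~\cite{da}, and our final Chernoff bound and propagation of errors follow that paper.

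Several of the ideas below have earlier sources.
\begin{itemize}
\item The array of exits is a standard way to describe mixtures of Markov chains~\cite{flpr}. For ERRW on a tree its rows are independent P\'olya urns~\cite{pemantle}.
\item The identities in Lemma~\ref{lem:moment} are known; see \cite[Section 4.4]{dr} and~\cite{da}. Diaconis and Rolles obtain the first one from a back-and-forth crossing when the edge contains $v_0$, and from the magic formula otherwise. Fact (I) lets the crossing argument work at every edge.
\item Merkl and Rolles~\cite{mr} proved a polynomial tail bound for a single entry of $P$ by comparison with an urn. The work closest in method to ours is that of Angel, Crawford and Kozma~\cite{ack}. They prove localization without the magic formula, using both descriptions of the exits and a comparison with independent variables to bound fractional moments along a path. Lemma~\ref{lem:path} is a simple variant of their idea.
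\item The truncated Markov inequality in Lemma~\ref{lem:visits} is also used for return times of ERRW in~\cite{bdkv}.
\end{itemize}

\section{Learning the initial weights from the exits}

\subsection{The moment method}

For $e=\{i,j\}\in E$ let $U_e:=P_{ij}P_{ji}$. Let $\mathcal P_1$ be the set of unordered pairs of distinct edges with a common vertex. For $e\in E$ and $\{e,e'\}\in\mathcal P_1$, the quantities to be estimated are
\[
u_e:=\E(U_e),\qquad V_{e,e'}:=\E(U_eU_{e'}),\qquad \Delta_{e,e'}:=u_eu_{e'}-V_{e,e'}.
\]

\begin{lem}[Moments from round trips]\label{lem:moment}
For distinct edges $e=\{i,j\}$ and $e'=\{j,z\}$,
\[
u_e=\frac{a_e(a_e+1)}{o_io_j},\qquad
V_{e,e'}=\frac{o_j}{o_j+2}\,u_eu_{e'},\qquad
\Delta_{e,e'}=\frac{2}{o_j+2}\,u_eu_{e'}.
\]
\end{lem}

\begin{proof}
Suppose that at some finite stopping time the edge $f=\{x,y\}$ has never been crossed, and that $x$ and $y$ have been left $l_x$ and $l_y$ times. We claim that, given the past, the probability that the next exit from $x$ leads to $y$ and the next exit from $y$ leads to $x$ is
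\begin{equation}\label{eq:trip}
\frac{a_f(a_f+1)}{(o_x+2l_x)(o_y+2l_y)}.
\end{equation}
To see this, wait until the walk is in $\{x,y\}$, which may be at once. Neither vertex is left in the meantime. If the walk is now at $x$, the event says that its next two steps are $x\to y\to x$, and (R) gives~\eqref{eq:trip}. The expression is symmetric, so it also holds if the walk is at $y$.

By (I), $u_e=\P(\xi_i(1)=j,\ \xi_j(1)=i)$. Thus \eqref{eq:trip} at time $0$ is the first identity. Likewise,
\[
V_{e,e'}=\P\big(\xi_i(1)=j,\ \xi_j(1)=i,\ \xi_j(2)=z,\ \xi_z(1)=j\big).
\]
Condition on the walk up to its first visit to $\{i,j,z\}$. If it is then at $i$ or $j$, the first two requirements ask for an immediate round trip on $e$, which has probability $u_e$. After this trip $e'$ is uncrossed, $j$ has been left once, and $z$ has never been left. By~\eqref{eq:trip}, the other two requirements then have probability $u_{e'}o_j/(o_j+2)$. If instead the walk is at $z$, the event says that its next four steps are $z\to j\to i\to j\to z$. By (R) this has probability
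\[
\frac{a_{e'}}{o_z}\cdot\frac{a_e}{o_j}\cdot\frac{a_e+1}{o_i}\cdot\frac{a_{e'}+1}{o_j+2}
=\frac{o_j}{o_j+2}\,u_eu_{e'}.
\]
The two cases agree, which proves the second identity. The third follows by subtraction.
\end{proof}

Since $o_v\le b$ for all $v$, and $o_j\ge2\ua$ at a vertex shared by two edges, the lemma gives
\begin{equation}\label{eq:lower}
u_e\ge\mu_*,\qquad V_{e,e'}\ge c_0\mu_*^2,\qquad \Delta_{e,e'}\ge\frac{2u_eu_{e'}}{b+2},
\end{equation}
where $\mu_*:=\ua(\ua+1)/b^2<1$ and $c_0:=\ua/(\ua+1)<1$.

\subsubsection{The estimator}

The estimator of~\cite{da} has an integer parameter $m\ge1$. For one trajectory, let $N_i$ be the number of exits from $i$ during the first $T$ steps. For adjacent $i,j$ set
\[
\Theta_{ij}:=\frac1m\sum_{l=1}^m\ind(\xi_i(l)=j),\qquad
\hat P_{ij}:=\begin{cases}\Theta_{ij},&N_i\ge m,\\ 1/\deg(i),&N_i<m.\end{cases}
\]
Here $\Theta_{ij}$ refers to the walk continued forever, while $\hat P_{ij}$ depends only on the observed steps. A superscript $(k)$ marks the $k$-th trajectory.

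\medskip
\noindent\textbf{Algorithm (Ding and Anantharam).}
\begin{enumerate}
\item For $e=\{i,j\}$ put $\hat U_e^{(k)}:=\hat P_{ij}^{(k)}\hat P_{ji}^{(k)}$, and compute
\[
\hat U_e:=\frac1K\sum_{k=1}^K\hat U_e^{(k)},\qquad
\hat V_{e,e'}:=\frac1K\sum_{k=1}^K\hat U_e^{(k)}\hat U_{e'}^{(k)}.
\]
Let $\hat\Delta_{e,e'}$ be $\hat U_e\hat U_{e'}-\hat V_{e,e'}$ if this is positive, and $1$ otherwise.
\item If $\deg(j)\ge2$, pick two edges $e,e'$ at $j$ and put $\hat o_j:=2\hat V_{e,e'}/\hat\Delta_{e,e'}$. If $j$ is a leaf with edge $e=\{i,j\}$, put $\hat o_j:=\hat o_i\hat U_e+1$.
\item For $e=\{i,j\}$, output the nonnegative solution $\hat a_e$ of $x(x+1)=\hat o_i\hat o_j\hat U_e$.
\end{enumerate}

By Lemma~\ref{lem:moment}, the last two steps return $o_j$ and $a_e$ exactly when they are given the true moments. (At a leaf $j$, use $o_j=a_e+1$.)

\subsection{Non-asymptotic analysis of the visits}

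We must show that $N_v<m$ is unlikely when $T$ is large. It will be enough to let the walk reach $v$ by following a shortest path without a single detour. Set
\[
s:=\min\{1,\ua/4\},\qquad \kappa:=b/\ua>1.
\]

\begin{lem}[Negative moment along a path]\label{lem:path}
Let $x_0,\dots,x_\ell$ be a path in $G$ with distinct vertices, and let $p_r:=P_{x_{r-1}x_r}$. Then
\[
\E\big((p_1\cdots p_\ell)^{-s}\big)\le(2\kappa^s)^\ell.
\]
\end{lem}

\begin{proof}
Fix integers $k_1,\dots,k_\ell\ge0$. For each $r$, mark the first $k_r$ exits from $x_{r-1}$, and say that such an exit \emph{misses} if it does not lead to $x_r$. Every edge always has weight at least $\ua$. So by (R), given the past, the $(l+1)$-th exit from $x_{r-1}$ misses with probability at most $q_l:=1-\ua/(b+2l)$.

These bounds multiply, although the marked exits occur in a random order. Indeed, start a process at $1$, leave it unchanged at unmarked steps, and multiply it by $\ind(\text{miss})/q_l$ at a marked step that is the $(l+1)$-th exit from its vertex. This is a nonnegative supermartingale, so its final value has mean at most $1$. All marked exits eventually occur, and with (I) we obtain
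\begin{equation}\label{eq:compare}
\E\prod_{r=1}^\ell(1-p_r)^{k_r}=\P(\text{all marked exits miss})
\le\prod_{r=1}^\ell\prod_{l=0}^{k_r-1}q_l=\prod_{r=1}^\ell\E\big((1-B)^{k_r}\big),
\end{equation}
where $B$ has the $\mathrm{Beta}\big(\frac{\ua}{2},\frac{b-\ua}{2}\big)$ distribution.

On $(0,1]$ the function $p^{-s}$ is a power series in $1-p$ with nonnegative coefficients. Expanding each $p_r^{-s}$ and applying~\eqref{eq:compare} term by term gives $\E((p_1\cdots p_\ell)^{-s})\le(\E(B^{-s}))^\ell$. Finally, the recursion for Beta moments, the bound $2s\le\ua/2$ and Jensen's inequality give
\[
\E(B^{-s})=\frac{b-2s}{\ua-2s}\,\E(B^{1-s})\le2\kappa\,(\E B)^{1-s}=2\kappa^s.\qedhere
\]
\end{proof}

\begin{lem}[Enough exits from a vertex]\label{lem:visits}
For all $v\in V$ and $m,T\ge1$,
\[
\P(N_v<m)\le n2^D\Big(\frac{m\kappa^D}{T}\Big)^s.
\]
\end{lem}

\begin{proof}
For each $x\in V$ fix a shortest path from $x$ to $v$, and let $h_x$ be the product of the entries of $P$ along it, with $h_v=1$. Put $H_v:=\sum_{x\in V}1/h_x$. Since $s\le1$, Lemma~\ref{lem:path} gives
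\begin{equation}\label{eq:H}
\E(H_v^s)\le\sum_{x\in V}\E(h_x^{-s})\le n(2\kappa^s)^D.
\end{equation}

Now fix $P$, start the chain anywhere, and let $\tau:=\min\{t\ge1:X_t=v\}$. From $x\ne v$ the chain follows the chosen path to $v$ with probability $h_x$. So each visit to $x$ before time $\tau$ is the last such visit with probability at least $h_x$, and the mean number of these visits is at most $1/h_x$. This bound is also true for $x=v$. Summing over $x$, the mean of $\tau$ is at most $H_v$.

By the strong Markov property, the time $\sigma$ of the $m$-th visit to $v$ satisfies $\E(\sigma\mid P)\le mH_v$. Since $N_v<m$ means that $\sigma\ge T$,
\[
\P(N_v<m\mid P)\le\min\{1,\ mH_v/T\}\le(mH_v/T)^s.
\]
Take expectations and use~\eqref{eq:H}.
\end{proof}

\subsection{The sample complexity bound}

Fix $\epsilon,\delta\in(0,1)$ and put
\[
\epsilon_0:=\frac{\epsilon}{2(b+2)}<\frac16,\qquad \eta:=\frac{\epsilon_0c_0\mu_*^2}{18}.
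\]
In the next three steps we assume that
\begin{gather}
m\ge\frac6{\epsilon_0},\qquad T\ge m\,\kappa^D\Big(\frac{n2^D}{\eta}\Big)^{1/s},\label{eq:mT}\\
K\ge\frac{18}{\epsilon_0^2}\max\Big\{\frac1{\mu_*}\log\frac{4|E|}{\delta},\ \frac1{c_0\mu_*^2}\log\frac{4|\mathcal P_1|}{\delta}\Big\}.\label{eq:K}
\end{gather}
The first and second moments are treated together. Let $(Y,\bar Y,\mu)$ stand for either
\[
\big(\hat U_e^{(1)},\ \hat U_e,\ u_e\big)\qquad\text{or}\qquad
\big(\hat U_e^{(1)}\hat U_{e'}^{(1)},\ \hat V_{e,e'},\ V_{e,e'}\big),
\]
where $e=\{i,j\}$ and $e'=\{j,z\}$. In both cases $\bar Y$ is the average of $K$ independent copies of $Y\in[0,1]$, and $\mu\ge c_0\mu_*^2$.

\medskip
\noindent\textbf{Step 1. Bounding the bias.}

Define $Y'$ like $Y$, with $\Theta$ in place of $\hat P$. By (I), the rows of $\Theta$ are independent given $P$, and
\[
\E(\Theta_{ij}\mid P)=P_{ij},\qquad \E(\Theta_{ji}\Theta_{jz}\mid P)=\Big(1-\frac1m\Big)P_{ji}P_{jz},
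\]
because one exit cannot lead to both $i$ and $z$. Hence $\E Y'$ is $\mu$ in the first case and $(1-1/m)\mu$ in the second. Moreover $Y'\in[0,1]$, and $Y=Y'$ unless $N_v<m$ at one of at most three vertices. By Lemma~\ref{lem:visits} and~\eqref{eq:mT}, this has probability at most $3\eta$. Therefore
\begin{equation}\label{eq:bias}
|\E Y-\mu|\le\frac{\mu}{m}+3\eta\le\frac{\epsilon_0\mu}{3}.
\end{equation}

\medskip
\noindent\textbf{Step 2. Averaging over the trajectories.}

The Chernoff bound for independent variables in $[0,1]$ (see \cite[Theorem 1.1]{dp}) states that $\P(|\bar Y-\E Y|>\theta\,\E Y)\le2\exp(-\theta^2K\,\E Y/3)$ for $0<\theta<1$. Take $\theta=\epsilon_0/2$. By~\eqref{eq:bias} we have $\frac23\mu\le\E Y\le\frac43\mu$ and $\theta\,\E Y+|\E Y-\mu|\le\epsilon_0\mu$. Thus
\[
\P(|\bar Y-\mu|>\epsilon_0\mu)\le2\exp(-\epsilon_0^2K\mu/18).
\]
By~\eqref{eq:lower} and~\eqref{eq:K}, the right side is at most $\delta/(2|E|)$ in the first case and $\delta/(2|\mathcal P_1|)$ in the second. So with probability at least $1-\delta$, for all $e\in E$ and all $\{e,e'\}\in\mathcal P_1$,
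\begin{equation}\label{eq:good}
|\hat U_e-u_e|\le\epsilon_0u_e,\qquad |\hat V_{e,e'}-V_{e,e'}|\le\epsilon_0V_{e,e'}.
\end{equation}

\medskip
\noindent\textbf{Step 3. Recovering the weights.}

Suppose that \eqref{eq:good} holds. Using $V_{e,e'}\le u_eu_{e'}$ and then~\eqref{eq:lower}, we get
\[
|\hat U_e\hat U_{e'}-\hat V_{e,e'}-\Delta_{e,e'}|
\le(3+\epsilon_0)\epsilon_0\,u_eu_{e'}
\le\frac{3+\epsilon_0}{4}\,\epsilon\,\Delta_{e,e'}
\le\frac45\,\epsilon\,\Delta_{e,e'}.
\]
In particular $\hat U_e\hat U_{e'}-\hat V_{e,e'}$ is positive, so it equals $\hat\Delta_{e,e'}$.

Each of $\hat U_e$, $\hat V_{e,e'}$, $\hat\Delta_{e,e'}$ now has relative error at most $4\epsilon/5$, so its ratio to the true value lies in $[\rho^{-1},\rho]$ with $\rho:=1+4\epsilon$. Then $\hat o_j$ is within a factor $\rho^2$ of $o_j$ if $\deg(j)\ge2$, and within a factor $\rho^3$ if $j$ is a leaf. No edge joins two leaves, so $\hat a_e(\hat a_e+1)$ is within a factor $\rho^6$ of $a_e(a_e+1)$. The ratios $\hat a_e/a_e$ and $(\hat a_e+1)/(a_e+1)$ lie on the same side of $1$. Hence $\hat a_e$ is within a factor $\rho^6$ of $a_e$. We have proved the following.

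\begin{thm}[Sample complexity]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and let $m,T,K$ satisfy \eqref{eq:mT} and~\eqref{eq:K}. With probability at least $1-\delta$, the estimates $\hat U_e$, $\hat V_{e,e'}$, $\hat\Delta_{e,e'}$ of $u_e$, $V_{e,e'}$, $\Delta_{e,e'}$ have relative error at most $\epsilon$ for all $e\in E$ and $\{e,e'\}\in\mathcal P_1$, and
\[
d(A,\hat A)\le(1+4\epsilon)^6-1=O(\epsilon).
\]
\end{thm}

It remains to check that the hypotheses of~\cite{da} imply ours. They involve two constants $g_1=g_1(\ua,\oa)$ and $g_2$, and the range allowed below includes the values used there.\footnote{The explicit $g_1$ of~\cite{da} is at least $16+62/\ua$. Their $g_2$ is a universal constant for which the mean time to visit all states $m$ times is at most $g_2(t_\cov+m/\pi_*)$, where $t_\cov$ is the cover time and $\pi_*$ is the least stationary probability. Letting $m\to\infty$ on a single edge shows that $g_2\ge1$.}

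\begin{cor}[The theorem of Ding and Anantharam]\label{cor:da}
Let $g_1\ge2+4/\ua$, $g_2\ge1$ and $\epsilon,\delta\in(0,1)$. The conclusions of Theorem~\ref{thm:main} hold whenever
\begin{align*}
0<\delta'&\le\frac{\epsilon}{108(\oa\dm+3)}\min\{\mu_*,c_0\mu_*^2\},\\
m&\ge\frac{8\dm^2}{(\delta')^2}\Big(\frac{\dm}{\delta'}\Big)^{4g_1D}\log\frac{2n\dm}{\delta'},\\
T&\ge \mathrm e\,g_2\big(n^3\log n+(m+1)n\dm\big)\Big(\frac{\dm}{\delta'}\Big)^{2g_1D}\log\frac{\mathrm e}{\delta'},\\
K&\ge\frac{216(\oa\dm+3)^2}{\epsilon^2}\max\Big\{\frac1{\mu_*}\log\frac{4|E|}{\delta},\ \frac1{c_0\mu_*^2}\log\frac{4|\mathcal P_1|}{\delta}\Big\}.
\end{align*}
\end{cor}

\begin{proof}
The bound on $K$ is three times the one in~\eqref{eq:K}. The first condition says that $\delta'\le\eta/3$, so $m\ge1/\delta'\ge6/\epsilon_0$. Put $R:=\dm/\delta'\ge4$. Since $\ua+1\le b$, we have $\kappa\le1/\mu_*\le R$. Since $n\le1+\dm+\dots+\dm^D\le2\dm^D$, we have $n2^D/\eta\le(4R)^D\le R^{2D}$. Finally $1+2/s\le3+8/\ua\le2g_1$, and so
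\[
m\,\kappa^D(n2^D/\eta)^{1/s}\le mR^{(1+2/s)D}\le mR^{2g_1D}\le T.\qedhere
\]
\end{proof}

\begin{rem}[Size of the parameters]
For fixed $\ua$ and $\oa$, Theorem~\ref{thm:main} allows
\[
m=O\Big(\frac{\dm}{\epsilon}\Big),\qquad
K=O\Big(\frac{\dm^6}{\epsilon^2}\log\frac n\delta\Big),\qquad
T\le(C\dm)^D\,n^C\,\epsilon^{-1-1/s},
\]
with $C=C(\ua,\oa)$. The order of $K$ is the same as in~\cite{da}. There the power of $1/\epsilon$ in both $m$ and $T$ grows linearly with the diameter. Here it does not depend on the graph.
\end{rem}

\begin{rem}[Cover time]
No cover time bound was needed, but one follows at once. By the proof of Lemma~\ref{lem:visits}, $H_v$ bounds the mean hitting and return times of $v$ for the chain $P$. So its cover time $t_\cov$ and the reciprocal $1/\pi_*$ of its least stationary probability are both at most $\sum_vH_v$. By~\eqref{eq:H} and Markov's inequality, with probability at least $1-\delta$,
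\[
\max\{t_\cov,\ 1/\pi_*\}\le\kappa^D\big(n^22^D/\delta\big)^{1/s}.
\]
As $n\le2\dm^D$, this is at most $(\dm/\delta)^{CD}$ with $C=C(\ua,\oa)$, which recovers the cover time theorem of~\cite{da}.
\end{rem}

\section{Open Problems}

The argument leaves two quantitative matters unsettled.

\medskip
\noindent\textbf{Question 1. Dependence on the Degree}

The factor $\dm^6$ in $K$ arises because $V_{e,e'}$ may be of order $\dm^{-4}$ and is estimated to relative accuracy of order $\epsilon/\dm$. The Chernoff bound ignores the variance reduction gained by averaging over $m$ exits. What is the correct power of $\dm$ for this estimator?

\medskip
\noindent\textbf{Question 2. Shorter Trajectories}

Our choice of $T$ makes nearly every trajectory leave a given vertex $m$ times, and this is why $T$ grows as $\epsilon\to0$. What is the best trade-off between $K$ and $T$ for estimators that also make use of trajectories with few visits?

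\begin{thebibliography}{99}

\bibitem{ack} O.~Angel, N.~Crawford and G.~Kozma. Localization for linearly edge reinforced random walks. \emph{Duke Math. J.} 163 (2014), 889--921. arXiv:1203.4010.

\bibitem{bdkv} R.~Basu, A.~Dhar, G.~Kozma and P.~Velusamy. On the first return time of the linearly edge reinforced random walk. arXiv:2612.47168.

\bibitem{df} P.~Diaconis and D.~Freedman. de Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8 (1980), 115--130.

\bibitem{dr} P.~Diaconis and S.~W.~W.~Rolles. Bayesian analysis for reversible Markov chains. \emph{Ann. Statist.} 34 (2006), 1270--1292.

\bibitem{da} Q.~Ding and V.~Anantharam. On statistical estimation of edge-reinforced random walks. arXiv:2503.06115.

\bibitem{da2} Q.~Ding and V.~Anantharam. An information-theoretic analysis of edge-reinforced random walks. arXiv:2605.21853.

\bibitem{dp} D.~P.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

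\bibitem{flpr} S.~Fortini, L.~Ladelli, G.~Petris and E.~Regazzini. On mixtures of distributions of Markov chains. \emph{Stochastic Process. Appl.} 100 (2002), 147--165.

\bibitem{mr} F.~Merkl and S.~W.~W.~Rolles. A random environment for linearly edge-reinforced random walks on infinite graphs. \emph{Probab. Theory Related Fields} 138 (2007), 157--176.

\bibitem{pemantle} R.~Pemantle. Phase transition in reinforced random walk and RWRE on trees. \emph{Ann. Probab.} 16 (1988), 1229--1241.

\bibitem{rolles} S.~W.~W.~Rolles. How edge-reinforced random walk arises naturally. \emph{Probab. Theory Related Fields} 126 (2003), 243--260.

\bibitem{st} C.~Sabot and P.~Tarr\`es. Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. \emph{J. Eur. Math. Soc.} 17 (2015), 2353--2378.

\bibitem{stz} C.~Sabot, P.~Tarr\`es and X.~Zeng. The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. \emph{Ann. Probab.} 45 (2017), 3967--3986.

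\end{thebibliography}

\end{document}
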